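# OPTIMAL UNITARILY INVARIANT ADAPTIVE DETECTION IN LARGE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized adaptive detectors are usually optimized within their own family. This paper determines the best performance of all unitarily invariant detectors or, equivalently, of arbitrary detectors judged on average over the unknown orientation of the noise. The dimension and the sample size grow proportionally, and the unknown covariance matrix has convergent spectral measures and eigenvalues bounded away from zero and infinity. At a fixed false alarm rate, we obtain the power envelope and a detector that attains it under arbitrary unknown textures. In Gaussian noise, we obtain the sharp detection threshold for vanishing false alarm rates, down to exponentially small ones. One test attains this threshold for all such covariance matrices, and its false alarm guarantee holds in finite samples. The proofs rest on a Gaussian domination theorem for sample eigenvectors.

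## 1. INTRODUCTION

Adaptive detection consists in deciding whether a vector $\mathbf y\in\mathbb C^N$ contains a target $\alpha\mathbf p$ of known direction $\mathbf p$, when the noise covariance $\mathbf C_N$ must be learned from $n$ target-free samples. If $\mathbf C_N$ were known, the signal-to-noise ratio (SNR) per unit of target power would be $\mathbf p^*\mathbf C_N^{-1}\mathbf p$. When $N/n\to c<1$, the classical detectors retain the fraction $1-c$ of it [4, 5]. Their optimality theory [6, 7] requires invariance under all linear maps preserving the target direction. This excludes regularization and offers nothing when $N>n$.

Kammoun, Couillet and Pascal [1, 2] derived the fluctuations of bilinear forms of the robust shrinkage estimator $\hat{\mathbf C}_N(\rho)$ and used them to tune $\rho$ in the normalized matched filter. The detection probability was optimized over $\rho$ in [3]. Robinson, Malinas and Hero [8] found the best nonlinear shrinkage to plug into the matched filter when $\mathbf p$ is uniformly random. For the related regression problem, optimal spectral filters are studied in [9, 10, 11], and minimax optimality under an isotropic design in [12]. The results on detection compare members of a prescribed family at a fixed false alarm rate. They leave open whether another kind of detector does better, and what can be achieved at the very small false alarm rates used in radar.

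We answer both questions for covariance matrices with convergent spectral measures and eigenvalues bounded away from $0$ and $\infty$. The competitors are all tests that single out no direction other than $\mathbf p$. The answers involve the limiting eigenvalue law $F$ of the Gram matrix of the data and an explicit function $\gamma$, through

$$\mathcal S=\int\gamma\,dF,\qquad D(s)=\int\log(1+s\gamma)\,dF. \tag{1}$$

At a fixed false alarm rate, the best detection probability is that of a matched filter with SNR $\mathcal S$, and unknown textures cost nothing (Theorem 2). In Gaussian noise, for $|\alpha|\to\infty$ with $|\alpha|^2=O(N)$, the smallest false alarm rate that can be guaranteed for all covariance matrices while detecting the target is

$$\exp\{-(1+o(1))\,nD(|\alpha|^2/n)\}$$

(Theorem 3). Both limits are attained without knowledge of $\mathbf C_N$, for every $c\in(0,\infty)$. Kelly's detector collects only the atom of $F$ at zero, and the best choice of $\rho$ can miss $\mathcal S$ by an arbitrarily large factor. We do not treat detectors that exploit a known structure, such as a Toeplitz one. The threshold for vanishing false alarm rates under unknown textures remains open.

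The main difficulty is to exclude tests that exploit the fine structure of the sample eigenvectors. Theorem 1 shows that, after smoothing and outside an event of small probability, the joint density of all their overlaps with a fixed vector is at most $e^{\varepsilon N}$ times a Gaussian density. This is in the spirit of quantum unique ergodicity [15, 16], but the proof is a direct geometric one. We borrow the sidelobe canceller coordinates from [13], exact calibration by spherical symmetry from Läuter [14], and Fisher's rule for combining independent tests.

## 2. MAIN RESULTS

Let $m=n+1$, let $\mathbf Z=[\mathbf z_0,\dots,\mathbf z_n]$ have independent $\mathcal{CN}(0,\mathbf C_N)$ columns, and let $\mathbf p\in\mathbb C^N$ be a deterministic unit vector. Denote by $\nu_N$ the empirical eigenvalue law of $\mathbf C_N$, and define $\mu_N$ by $\int f\,d\mu_N=\mathbf p^*f(\mathbf C_N)\mathbf p$.

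**Assumption 1.** As $N\to\infty$, $N/n\to c\in(0,\infty)$, the eigenvalues of $\mathbf C_N$ stay in a fixed interval $[t_-,t_+]\subset(0,\infty)$, and $\nu_N\to\nu$, $\mu_N\to\mu$ weakly.

No relation between $\mu$ and $\nu$ is required, so $\mathbf p$ may be correlated with isolated jammers. We write "whp" for "with probability tending to one". The letter $M$ denotes constants depending only on $c,t_-,t_+$.

Let the columns of $\mathbf B$ be an orthonormal basis of $\mathbf p^\perp$, and set

$$\mathbf Z_\perp=\mathbf B^*\mathbf Z,\quad \mathbf C_\perp=\mathbf B^*\mathbf C_N\mathbf B,\quad \boldsymbol\beta=\mathbf C_\perp^{-1}\mathbf B^*\mathbf C_N\mathbf p,\quad \sigma^2=(\mathbf p^*\mathbf C_N^{-1}\mathbf p)^{-1}.$$

Then $\|\boldsymbol\beta\|\le t_+/t_-$ and $\sigma^2\in[t_-,t_+]$. By Gaussian regression, $\mathbf Z^*\mathbf p-\mathbf Z_\perp^*\boldsymbol\beta$ is $\mathcal{CN}(0,\sigma^2\mathbf I_m)$ and independent of $\mathbf Z_\perp$.

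Take a singular value decomposition of $\mathbf Z_\perp/\sqrt m$ with left and right unitary factors $\mathbf U$ and $\mathbf V$. Thus $\frac1m\mathbf Z_\perp^*\mathbf Z_\perp=\mathbf V\boldsymbol\Lambda\mathbf V^*$, with $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_m)$. When $\mathbf C_\perp=\mathbf I$, the factors $\mathbf U,\boldsymbol\Lambda,\mathbf V$ can be taken independent, with $\mathbf U$ and $\mathbf V$ Haar distributed. By a change of density, in general $\mathbf V$ is Haar and independent of $(\boldsymbol\Lambda,\mathbf U)$. Given $\boldsymbol\Lambda$, the matrix $\mathbf U$, with columns $\mathbf U_j$, has a density with respect to Haar measure proportional to

$$\exp\Big(-m\sum_{j:\lambda_j>0}\lambda_j\,\mathbf U_j^*\mathbf C_\perp^{-1}\mathbf U_j\Big). \tag{2}$$

Our object of study is the noise in the target direction, written in the basis $\mathbf V$:

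$$\boldsymbol\zeta\triangleq\mathbf V^*\mathbf Z^*\mathbf p=\mathbf b+\sigma\boldsymbol\xi,\qquad b_j=\sqrt{m\lambda_j}\;\mathbf U_j^*\boldsymbol\beta. \tag{3}$$

Here $b_j=0$ if $\lambda_j=0$, and $\boldsymbol\xi\sim\mathcal{CN}(0,\mathbf I_m)$ is independent of $(\boldsymbol\Lambda,\mathbf U,\mathbf V)$.

### 2.1. First order result

We recall some classical facts [17, 18]. For $z\in\mathbb C^+$ there is a unique $w=w(z)\in\mathbb C^+$ such that

$$z=w-cw\int\frac{t}{t-w}\,\nu(dt). \tag{4}$$

The function $-1/w(z)$ is the Stieltjes transform of a probability measure $F$, which is the almost sure weak limit of $\frac1m\sum_j\delta_{\lambda_j}$. One has $F(\{0\})=(1-c)_+$. The transform extends continuously to $(0,\infty)$, where $F$ has a continuous density. On the open set $\mathcal B\subset(0,\infty)$ where this density is positive, $w(x)\in\mathbb C^+$ is therefore continuous. We also use $\lambda_1\le M$ whp, and the following consequence of [19]: for $\mathbf S=\frac1m\mathbf Z_\perp\mathbf Z_\perp^*$ and $z\in\mathbb C^+$,

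$$\boldsymbol\beta^*\mathbf S(\mathbf S-z\mathbf I)^{-1}\boldsymbol\beta-\boldsymbol\beta^*\mathbf C_\perp(\mathbf C_\perp-w(z)\mathbf I)^{-1}\boldsymbol\beta\xrightarrow{\rm a.s.}0. \tag{5}$$

Define

$$G(w)=\int\frac{\mu(dt)}{t-w},\qquad \Gamma(w)=\frac{|G(w)|^2}{\int t\,|t-w|^{-2}\mu(dt)},\qquad\theta=G(0).$$

The function in (1) is

$$\gamma(x)=\Gamma(w(x))\quad(x\in\mathcal B),\qquad\gamma(0)=\theta.$$

Note that $\Gamma(w)$ is the limiting SNR of the filter $(\mathbf C_N-w\mathbf I)^{-1}\mathbf p$, which has a complex diagonal loading. We have $\sigma^2\to1/\theta$ and, by the Cauchy–Schwarz inequality, $0<\gamma\le\theta$.

**Proposition 1.** *Under Assumption 1, the measures $\frac1m\sum_j|b_j|^2\delta_{\lambda_j}$ and $\frac1m\sum_j|\zeta_j|^2\delta_{\lambda_j}$ converge weakly in probability to measures $\omega^0$ and $\omega=\omega^0+F/\theta$. On $\mathcal B$, and at $0$ if $c<1$, one has $d\omega=dF/\gamma$. In particular $\int(dF/d\omega)^2d\omega=\mathcal S$.*

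*Proof.* The first term of (5) is the Stieltjes transform of the first measure. The Schur complement formula, applied at $w$ and at $0$, gives

$$\frac1{\mathbf p^*(\mathbf C_N-w\mathbf I)^{-1}\mathbf p}=\sigma^2-w-w\,\boldsymbol\beta^*\mathbf C_\perp(\mathbf C_\perp-w\mathbf I)^{-1}\boldsymbol\beta.$$

So this transform converges. Supports and masses are bounded whp, hence $\omega^0$ exists. Conditioning on $(\boldsymbol\Lambda,\mathbf U)$ in (3) gives the second limit, whose transform is

$$\Omega(z)=-1-\frac1{wG(w)}.$$

Since $\operatorname{Im}(wG(w))=\operatorname{Im}w\int t|t-w|^{-2}\mu(dt)$, we get $\operatorname{Im}\Omega=\operatorname{Im}(-1/w)/\Gamma(w)$. Stieltjes inversion proves the claim on $\mathcal B$. If $c<1$ and $z=iy\to0$, then $z/w\to1-c$. Hence $w\to0$ and $\omega(\{0\})=\lim(-z\Omega(z))=(1-c)/\theta$. ∎

### 2.2. Gaussian domination result

Proposition 1 says that the coordinates of $\boldsymbol\zeta$ near the eigenvalue $x$ have average power $1/\gamma(x)$. We now show that, on the exponential scale, $\boldsymbol\zeta$ is no more predictable than Gaussian noise with this power profile.

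**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. There are events $\mathcal E_N$ determined by $(\boldsymbol\Lambda,\mathbf U)$, with $P(\mathcal E_N)\to1$, and diagonal matrices $\boldsymbol\Sigma\succeq\sigma^2\mathbf I$ determined by $\boldsymbol\Lambda$, such that for large $N$:*

*(i) Given $\mathcal E_N$ and $\boldsymbol\Lambda$, the density of $\mathbf b+\frac{\sigma}{\sqrt2}\boldsymbol\xi$ is everywhere at most $e^{\varepsilon m}$ times that of $\mathcal{CN}(0,\boldsymbol\Sigma-\frac{\sigma^2}2\mathbf I)$.*

*(ii) On $\mathcal E_N$, for all $s>0$,*

$$\Big|\frac1m\log\det(\mathbf I+s\boldsymbol\Sigma^{-1})-D(s)\Big|\le\varepsilon s,\qquad\Big|\frac1m\operatorname{tr}\boldsymbol\Sigma^{-1}-\mathcal S\Big|\le\varepsilon.$$

For a Hermitian matrix $\mathbf A$, let $\operatorname{osc}(\mathbf A)$ be the difference between its extreme eigenvalues. We need two lemmas.

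**Lemma 1.** *Let $\mathbf A,\boldsymbol\Delta$ be Hermitian, and let the unitary matrix $\mathbf R$ have a density proportional to $\exp(-m\operatorname{tr}\mathbf A\mathbf R\boldsymbol\Delta\mathbf R^*)$ with respect to Haar measure. For a fixed unit vector $\mathbf f$, the density of $\mathbf R^*\mathbf f$ with respect to the uniform law is at most $\exp(2m\operatorname{osc}(\mathbf A)\operatorname{osc}(\boldsymbol\Delta))$.*

*Proof.* Adding multiples of $\mathbf I$ to $\mathbf A$ and $\boldsymbol\Delta$ does not change the law, so assume that their norms are half their oscillations. The density at $\mathbf q$ is the average of the density of $\mathbf R$ over the fibre $\{\mathbf R^*\mathbf f=\mathbf q\}$.

Given another unit vector $\mathbf q'$, choose a unitary $\mathbf T$ with $\mathbf T^*\mathbf q=\mathbf q'$ and $\operatorname{rank}(\mathbf T-\mathbf I)\le2$. The map $\mathbf R\mapsto\mathbf R\mathbf T$ carries the first fibre, with its invariant measure, onto the second. The matrix $\mathbf T\boldsymbol\Delta\mathbf T^*-\boldsymbol\Delta$ has rank at most $4$ and norm at most $\operatorname{osc}(\boldsymbol\Delta)$. The exponent therefore changes by at most $2m\operatorname{osc}(\mathbf A)\operatorname{osc}(\boldsymbol\Delta)$. This bounds the ratio of any two values of a density whose mean is one. ∎

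For an interval $I\subset(0,\infty)$, let $L(I)$ be the number of $\lambda_j$ in $I$, let $\mathbf U_I$ collect the corresponding columns, and put $\operatorname{osc}(I)=\operatorname{osc}(\mathbf U_I^*\mathbf C_\perp^{-1}\mathbf U_I)$. This quantity increases with $I$ and is at most $1/t_-$.

**Lemma 2.** *Let $\mathcal J\subset\mathcal B$ be compact and $\delta>0$. There is $\ell_0>0$ such that each fixed interval $I\subset\mathcal J$ with $0<|I|\le\ell_0$ satisfies $\operatorname{osc}(I)\le\delta$ whp.*

*Proof.* We first show that the oscillation contracts from one scale to the next. For every $H>0$ there is $\kappa=\kappa(H,t_-)\in(0,1/6)$ with the following property. If $I\subset I'$, $L'=L(I')$, $1\le L(I)\le L'/4$ and $m|I'|\le HL'$, then

$$P\big(\operatorname{osc}(I)>(1-\kappa)\operatorname{osc}(I')\mid\boldsymbol\Lambda\big)\le2^{-L'}. \tag{6}$$

Condition also on the columns of $\mathbf U$ outside $I'$. Write $\mathbf U_{I'}=\mathbf U^0\mathbf R$, where $\mathbf U^0$ is a fixed orthonormal basis of their orthogonal complement. By (2), $\mathbf R$ has the law of Lemma 1, with $\mathbf A=\mathbf U^{0*}\mathbf C_\perp^{-1}\mathbf U^0$ and $\operatorname{osc}(\boldsymbol\Delta)\le|I'|$. The density bound of that lemma is then at most $e^{2HL'/t_-}$.

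We may assume $\operatorname{osc}(\mathbf A)>0$. There are two real affine images of $\mathbf A$ with extreme eigenvalues $0$ and $1$. For at least one of them, say $\mathbf A'$, the spectral subspace $\mathcal F$ associated with $(1/2,1]$ has dimension at most $L'/2$. Let $\mathcal V$ be the span of the columns of $\mathbf R$ that correspond to $I$.

On the event in (6), some unit vector $\mathbf g\in\mathcal V$ has $\mathbf g^*\mathbf A'\mathbf g>1-\kappa$, and hence $\operatorname{dist}(\mathbf g,\mathcal F)^2\le2\kappa$. Its normalized projection on $\mathcal F$ is within $\sqrt{2\kappa}$ of $\mathcal V$. Fix a $\sqrt\kappa$-net of the unit sphere of $\mathcal F$ with at most $(3/\sqrt\kappa)^{L'}$ points. Some point $\mathbf f$ of the net then satisfies $\operatorname{dist}(\mathbf f,\mathcal V)^2\le6\kappa$.

This squared distance is the sum of $L'-L(I)$ squared moduli of coordinates of $\mathbf R^*\mathbf f$. For a uniform vector, that sum has the $\mathrm{Beta}(L'-L(I),L(I))$ law. It is at most $x$ with probability

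$$P\big(\mathrm{Bin}(L'-1,x)\ge L'-L(I)\big)\le2^{L'}x^{3L'/4}.$$

By Lemma 1 and a union bound, the probability in (6) is at most

$$\big(6\,\kappa^{-1/2}(6\kappa)^{3/4}e^{2H/t_-}\big)^{L'}.$$

This proves (6) for small $\kappa$.

Now choose $r,f_0>0$ such that, on $[x-r,x+r]$ for any $x\in\mathcal J$, the density of $F$ is at least $f_0$ and varies by a factor of at most $2$. Put $I^{(k)}=[x-10^{-k}r,x+10^{-k}r]$, so that $F(I^{(k+1)})\le F(I^{(k)})/5$. For each fixed $k$, the conditions of (6) hold whp with $H=2/f_0$. Thus $\operatorname{osc}(I^{(k)})\le(1-\kappa)^k/t_-$ whp. Choose $k$ to make this at most $\delta$, set $\ell_0=10^{-k}r$, and take $x\in I$. ∎

*Proof of Theorem 1.* Let $\delta\in(0,1)$, to be chosen last.

**The bands and the event.** Take a finite union $\mathcal J\subset\mathcal B$ of compact intervals with $F((0,\infty)\setminus\mathcal J)<\delta^2$. Partition it into intervals $I_1,\dots,I_k$ of positive length at most $\min(\ell_0,\delta^2)$, on each of which $1/\gamma$ varies by at most $\delta$. Put $I_0=\{0\}$, and let $L_l$ count the eigenvalues in $I_l$. Call an index $j$ *exceptional* if $\lambda_j$ lies in none of $I_0,\dots,I_k$. Since $L_0=(m-N+1)_+$, we have $L_l/m\to F(I_l)$ for every $l\ge0$.

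Set $d_0=0$. For $l\ge1$, fix $x_l\in I_l$ and set

$$d_l=\omega^0(I_l)/F(I_l),\qquad\mathbf b_l'=\sqrt{mx_l}\,\mathbf U_{I_l}^*\boldsymbol\beta.$$

If $\mathbf b_l$ is the corresponding block of $\mathbf b$, then

$$\sum_{l\ge1}\|\mathbf b_l-\mathbf b_l'\|^2\le m\delta^2\|\boldsymbol\beta\|^2. \tag{7}$$

Let $\mathcal E_N$ be the event on which:

- $\lambda_1\le M$, at most $\delta^2m$ indices are exceptional, and $\sum_{l\ge0}|L_l/m-F(I_l)|\le\delta$;
- $\operatorname{osc}(I_l)\le\delta$ for all $l\ge1$;
- $\sum_{l\ge1}(\|\mathbf b_l'\|-\sqrt{L_ld_l})^2\le m\delta^2(1+\|\boldsymbol\beta\|)^2$.

It holds whp by Proposition 1, Lemma 2 and (7). Define $\Sigma_{jj}=\sigma^2+d_l+\delta$ if $\lambda_j\in I_l$, and $\Sigma_{jj}=\sigma^2+1/\delta$ if $j$ is exceptional.

**Proof of (ii).** For $l\ge1$, the number $d_l+1/\theta$ is the $F$-average of $1/\gamma$ on $I_l$. Hence, for large $N$, $|\Sigma_{jj}^{-1}-\gamma(x)|\le M\delta$ whenever $\lambda_j,x\in I_l$ and $l\ge0$. The function $y\mapsto s^{-1}\log(1+sy)$ is $1$-Lipschitz on $[0,\infty)$ and vanishes at $0$. The first bound follows with $M\delta$ in place of $\varepsilon$. Dividing by $s$ and letting $s\to0$ gives the second.

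**Proof of (i).** Condition on $\boldsymbol\Lambda$, on the ranges of $\mathbf U_{I_1},\dots,\mathbf U_{I_k}$, and on the other columns of $\mathbf U$. These data determine whether $\mathcal E_N$ holds, so it suffices to prove the bound under this finer conditioning.

By (2), the bases $\mathbf U_{I_l}$ are now independent, with laws as in Lemma 1. The norms $\|\mathbf b'_l\|$ are fixed. With respect to independent uniform laws, the directions $\mathbf q_l$ of the $\mathbf b'_l$ have a joint density at most

$$\prod_{l\ge1}e^{2m\delta|I_l|}\le e^{M\delta m}. \tag{8}$$

(If $\mathbf b_l'=0$, take $\mathbf q_l$ uniform.) The exceptional block of $\mathbf b$ is fixed and has squared norm at most $Mm$.

Let $k_v$ be the density of $\mathcal{CN}(0,v\mathbf I_L)$. The Cauchy–Schwarz inequality gives, for $t>0$,

$$k_v(\mathbf x-\mathbf y)\le(1+t/v)^L\,e^{\|\mathbf y-\mathbf y'\|^2/t}\,k_{v+t}(\mathbf x-\mathbf y'). \tag{9}$$

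Apply (9) with $v=\sigma^2/2$ and with $\mathbf y$ equal to each block of $\mathbf b$, as follows:

- on the exceptional block, $t=1/\delta$ and $\mathbf y'=0$;
- on block $0$, $t=\delta$ and $\mathbf y'=0$;
- on block $l\ge1$, $t=\delta$ and $\mathbf y'=r_l\mathbf q_l$, for any radii with $\sum_l(r_l-\sqrt{L_ld_l})^2\le\delta^2m$.

By (7) and the definition of $\mathcal E_N$, the product of the prefactors is at most $e^{M\delta m}$.

Integrate over the directions using (8). Then average over radii distributed as the norms of independent $\mathcal{CN}(0,d_l\mathbf I_{L_l})$ vectors. Since $E(r_l-\sqrt{L_ld_l})^2\le d_l$, these radii meet the constraint with probability at least $1/2$ for large $N$. With uniform directions and unconstrained radii, the vectors $r_l\mathbf q_l$ are exactly these Gaussian vectors. This proves (i) with the factor $2e^{M\delta m}$. It remains to take $\delta$ small. ∎

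Let $P'$ and $E'$ denote probability and expectation given $\mathcal E_N$, and let $\boldsymbol\xi'$ be a further independent standard Gaussian vector. Given $\boldsymbol\Lambda$, let $f_s$ be the $P'$-density of $\boldsymbol\zeta_s=\boldsymbol\zeta+\sqrt s\,\boldsymbol\xi'$, and let $g_s$ be the density of $\mathcal{CN}(0,\boldsymbol\Sigma+s\mathbf I)$. Put

$$\Psi_s=f_s/g_s,\qquad\mathbf r_s=\nabla_{\bar{\mathbf x}}\log\Psi_s,\qquad\Xi_s=\log\Psi_0(\boldsymbol\zeta)-\log\Psi_s(\boldsymbol\zeta_s).$$

**Corollary 1.** *In the setting of Theorem 1, for all $s\ge0$,*

$$E'\|\mathbf r_s(\boldsymbol\zeta_s)\|^2\le M\varepsilon m,\qquad E'(\Xi_s)_+\le M\varepsilon ms+1. \tag{10}$$

*If $\mathbf A$ is diagonal, determined by $\boldsymbol\Lambda$, and $0\preceq\mathbf A\boldsymbol\Sigma\preceq\sigma^{-2}\mathbf I$, then whp*

$$|\boldsymbol\zeta^*\mathbf A\boldsymbol\zeta-\operatorname{tr}\mathbf A\boldsymbol\Sigma|\le M\sqrt\varepsilon\,m. \tag{11}$$

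*Proof.* Regard the two laws in Theorem 1(i) as priors for a vector observed in Gaussian noise of variance $v=\sigma^2/2+s$. The observation has density $f_s$ or $g_s$, and differentiation shows that $v\mathbf r_s$ is the difference of the two posterior means. The second posterior is Gaussian with covariance at most $v\mathbf I$. By the variational formula for relative entropy, tested on linear functions, the relative entropy of the posteriors is at least $v\|\mathbf r_s\|^2$. By the chain rule, its mean is at most the relative entropy of the priors, which is at most $\varepsilon m$. This is the first bound.

De Bruijn's identity for relative entropy [20] reads

$$\frac{d}{ds}\mathrm{KL}(f_s\|g_s)=-\int\|\mathbf r_s\|^2f_s.$$

It applies because $f_0$ is a compactly supported law convolved with a Gaussian. Hence $E'\Xi_s\le M\varepsilon ms$. Direct integration gives $E'e^{-\Xi_s}=1$, so $E'(\Xi_s)_-\le1$, and the second bound follows.

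Finally, by Bernstein's inequality, (11) fails under $g_0$ with probability at most $2e^{-2\varepsilon m}$ if $M$ is large. Since $f_0\le e^{\varepsilon m}g_0$, it holds whp. ∎

## 3. APPLICATION TO ADAPTIVE DETECTION

We observe $\mathbf Y=[\mathbf y,\mathbf x_1,\dots,\mathbf x_n]$, where

$$\mathbf y=\alpha\mathbf p+\sqrt{\tau_0}\,\mathbf z_0,\qquad\mathbf x_i=\sqrt{\tau_i}\,\mathbf z_i,$$

and test $H_0:\alpha=0$ against $H_1:\alpha\in\mathbb C\setminus\{0\}$. The textures $\tau_i>0$ are deterministic, arbitrary, and may depend on $N$. *Gaussian noise* means that all $\tau_i$ equal $1$.

A test is a measurable function $\varphi(\mathbf Y)\in[0,1]$. Let $\mathcal U$ be the group of unitary matrices $\mathbf O$ with $\mathbf O\mathbf p\in\mathbb C\mathbf p$. Using its Haar measure, define

$$\bar P_\alpha(\varphi)=\int_{\mathcal U}E\,\varphi(\mathbf O\mathbf Y)\,d\mathbf O.$$

This is the rejection probability averaged over the phase of $\alpha$ and over the covariance matrices $\mathbf O\mathbf C_N\mathbf O^*$. Call $\varphi$ *invariant* if $\varphi(\mathbf O\mathbf Y)=\varphi(\mathbf Y)$ for all $\mathbf O\in\mathcal U$. For such tests, which include those of [1, 3, 5, 8], $\bar P_\alpha$ is the ordinary rejection probability at $\mathbf C_N$.

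Our detectors are functions of

$$\mathbf u=\mathbf Y^*\mathbf p,\qquad\mathbf K=\tfrac1m\mathbf Y^*(\mathbf I-\mathbf p\mathbf p^*)\mathbf Y.$$

Let $\mathbf e_0\in\mathbb C^m$ be the canonical vector that selects the column $\mathbf y$, and write

$$J(\mathbf v,\mathbf v')=-\log\Big(1-\frac{|\mathbf v^*\mathbf v'|^2}{\|\mathbf v\|^2\|\mathbf v'\|^2}\Big).$$

The first statistic is a matched filter that whitens $\mathbf u$ along the spectrum of $\mathbf K$. Fix integers $d=d_N\to\infty$ with $d=o(\log N)$, let $B_l(x)=\binom dl x^l(1+x)^{-d}$, and set

$$\hat\gamma_l=\frac{\operatorname{tr}B_l(\mathbf K)}{\mathbf u^*B_l(\mathbf K)\mathbf u+m/d^2},\qquad\mathbf h=\sum_{l=0}^d\hat\gamma_lB_l(\mathbf K)\mathbf u,\qquad T_N=(m-1)J(\mathbf e_0,\mathbf h).$$

Its robust version $\tilde T_N$ is computed after dividing each column $\mathbf x$ of $\mathbf Y$ by $\|(\mathbf I-\mathbf p\mathbf p^*)\mathbf x\|/\sqrt N$.

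For the second statistic, let $L=\lceil\sqrt m\rceil$ and suppose $N>L$ and $m\ge2L$. Put the $\max(L,m-N+1)$ smallest eigenvalues of $\mathbf K$ in a first group. Split the others into consecutive groups of prescribed sizes between $L$ and $2L$. If the $k\le\sqrt m$ groups have sizes $m_j$ and spectral projectors $\mathbf E_j$, set

$$W_N=\sum_{j=1}^k(m_j-1)\,J(\mathbf E_j\mathbf e_0,\mathbf E_j\mathbf u).$$

The test $\varphi_N^\star(\eta)$ rejects if $e^{-T_N}<(1-1/m)\eta$, or if $W_N$ exceeds the upper $\eta/m$ quantile of the $\mathrm{Gamma}(k,1)$ law. All these tests are invariant.

For $X\sim\mathcal{CN}(0,1)$, let

$$\mathcal P_\eta(x)=P\big(|X+\sqrt x|^2>\log(1/\eta)\big).$$

This is the power of a matched filter with SNR $x$ and false alarm rate $\eta$.

**Theorem 2 (Fixed false alarm rate).** *Let Assumption 1 hold, with the scale fixed by $\operatorname{tr}\mathbf C_N=N$. Let $\eta\in(0,1)$ and $|\alpha|/\sqrt{\tau_0}\to a<\infty$.*

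*(i) Any tests $\varphi_N$ with $\limsup\bar P_0(\varphi_N)\le\eta$ satisfy*

$$\limsup\bar P_\alpha(\varphi_N)\le\mathcal P_\eta(a^2\mathcal S),$$

*even if they know $\nu_N$, $\mu_N$ and the textures.*

*(ii) The test $\tilde T_N>\log(1/\eta)$ has false alarm probability tending to $\eta$ and detection probability tending to $\mathcal P_\eta(a^2\mathcal S)$. In Gaussian noise, so does $\varphi_N^\star(\eta)$.*

**Theorem 3 (Vanishing false alarm rate).** *Suppose the noise is Gaussian. For every positive definite covariance matrix and every $\eta\in(0,1)$, the false alarm probability of $\varphi^\star_N(\eta)$ lies in $[(1-1/m)\eta,\eta]$. Let moreover Assumption 1 hold, let $|\alpha|\to\infty$ with $|\alpha|^2=O(N)$, let $\eta_N\in(0,1)$, and put*

$$R_N=\frac{m\,D(|\alpha|^2/m)}{\log(1/\eta_N)}.$$

*(i) If $\limsup R_N<1$, then $\bar P_\alpha(\varphi_N)\to0$ for any tests whose false alarm probability is at most $\eta_N$ for every positive definite covariance matrix.*

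*(ii) If $\liminf R_N>1$, the detection probability of $\varphi_N^\star(\eta_N)$ tends to one.*

### 3.1. Proof of the upper bounds

Known textures can be divided out, so we assume Gaussian noise. Averaging over $\mathcal U$, we may also assume that $\varphi_N$ is invariant. Its power then depends on $\alpha$ only through $|\alpha|$. The test is a function of $(\mathbf K,\mathbf u)$, because $\mathbf K$ determines $\mathbf B^*\mathbf Y$ up to a left unitary factor. It is therefore a function of $\boldsymbol\Lambda$, $\mathbf V$ and

$$\mathbf x=\mathbf V^*\mathbf u=\bar\alpha\,\mathbf e+\boldsymbol\zeta,\qquad\mathbf e=\mathbf V^*\mathbf e_0. \tag{12}$$

The vector $\mathbf e$ is uniform on the unit sphere, and $\mathbf V$ is independent of $(\boldsymbol\Lambda,\boldsymbol\zeta)$. Both facts remain true under $P'$. Passing to $P'$ changes probabilities by $o(1)$ and at most doubles them for large $N$. In this subsection, $M$ may also depend on $a$ in Theorem 2, or on a bound for $|\alpha|^2/m$ in Theorem 3.

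*Proof of Theorem 2(i).* Put $\mathbf v=\bar\alpha\mathbf e$ and

$$\ell(\mathbf x)=\frac{g_0(\mathbf x-\mathbf v)}{g_0(\mathbf x)}=\exp\big(2\operatorname{Re}\mathbf v^*\boldsymbol\Sigma^{-1}\mathbf x-\mathbf v^*\boldsymbol\Sigma^{-1}\mathbf v\big).$$

As $t$ goes from $0$ to $1$, the function $\Psi_0(\mathbf x-t\mathbf v)g_0(\mathbf x-\mathbf v)$ goes from $f_0(\mathbf x)\ell(\mathbf x)$ to $f_0(\mathbf x-\mathbf v)$. Differentiating in $t$ and translating by $t\mathbf v$ gives

$$E'\!\int|f_0(\mathbf x-\mathbf v)-f_0(\mathbf x)\ell(\mathbf x)|\,d\mathbf x\le2E'\Big[|\mathbf v^*\mathbf r_0(\boldsymbol\zeta)|\,e^{2|\mathbf v^*\boldsymbol\Sigma^{-1}\boldsymbol\zeta|}\Big]. \tag{13}$$

Averaging over $\mathbf e$ and using (10) gives $E'|\mathbf v^*\mathbf r_0(\boldsymbol\zeta)|^2\le M\varepsilon$. For a fixed vector $\mathbf f$, the even moments of $|\mathbf e^*\mathbf f|$ are at most those of $|X|\,\|\mathbf f\|/\sqrt m$. Hence

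$$E'e^{4|\mathbf v^*\boldsymbol\Sigma^{-1}\boldsymbol\zeta|}\le2E'e^{M\|\boldsymbol\zeta\|^2/m}.$$

The right side is bounded, since $\|\boldsymbol\zeta\|=\|\mathbf Z^*\mathbf p\|$ and $\mathbf Z^*\mathbf p$ has independent Gaussian entries. So (13) is at most $M\sqrt\varepsilon$, and $\ell(\boldsymbol\zeta)$ is bounded in $L^2$ uniformly in $\varepsilon$.

Let $\bar\ell$ be the average of $\ell(\boldsymbol\zeta)$ over the phase of $\alpha$. For any $t>0$, we have $\varphi_N\bar\ell\le t\varphi_N+(\bar\ell-t)_+$. Therefore

$$\bar P_\alpha(\varphi_N)\le t\eta+E'(\bar\ell-t)_++M\sqrt\varepsilon+o(1).$$

By Theorem 1(ii) and (11) with $\mathbf A=\boldsymbol\Sigma^{-2}$, both $\mathbf e^*\boldsymbol\Sigma^{-1}\mathbf e$ and $\|\boldsymbol\Sigma^{-1}\boldsymbol\zeta\|^2/m$ are within $M\sqrt\varepsilon$ of $\mathcal S$ whp. Let $N\to\infty$ and then $\varepsilon\to0$. The law of $\bar\ell$ approaches that of

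$$\ell_\infty=e^{-a^2\mathcal S}\,\mathsf I_0\big(2a\sqrt{\mathcal S}\,|X|\big),$$

where $\mathsf I_0$ is the modified Bessel function. By uniform integrability, the limiting power is at most $t\eta+E(\ell_\infty-t)_+$. Take for $t$ the value of $\ell_\infty$ at $|X|^2=\log(1/\eta)$. The bound becomes $E[\ell_\infty;|X|^2>\log(1/\eta)]=\mathcal P_\eta(a^2\mathcal S)$. ∎

*Proof of Theorem 3(i).* Take $\alpha>0$ and $s=\alpha^2/m$. We use the false alarm constraint at $\mathbf C_N+s\mathbf p\mathbf p^*$. This matrix has the same $\mathbf C_\perp$ and $\boldsymbol\beta$ as $\mathbf C_N$, with $\sigma^2$ replaced by $\sigma^2+s$. Under it, $\mathbf x$ has conditional $P'$-density $f_s$.

First replace $\alpha$ by an independent amplitude $r>0$ with $r^2/s\sim\mathrm{Gamma}(m,1)$, so that $r\mathbf e=\sqrt s\,\boldsymbol\xi'$. Given $(\boldsymbol\Lambda,\mathbf V,r)$, the likelihood ratio is $f_0(\mathbf x-r\mathbf e)/f_s(\mathbf x)$. With $\mathbf Q=(\boldsymbol\Sigma+s\mathbf I)^{-1}$, its logarithm under the alternative equals

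$$\Xi_s+\log\det(\mathbf I+s\boldsymbol\Sigma^{-1})+s\big(\boldsymbol\xi'^*\mathbf Q\boldsymbol\xi'-\boldsymbol\zeta^*\boldsymbol\Sigma^{-1}\mathbf Q\boldsymbol\zeta\big)+2\sqrt s\operatorname{Re}\boldsymbol\xi'^*\mathbf Q\boldsymbol\zeta.$$

We bound the four terms in turn:

- By (10), the first exceeds $\sqrt\varepsilon\,\alpha^2$ with probability at most $M\sqrt\varepsilon+o(1)$.
- By Theorem 1(ii), the second is at most $mD(s)+\varepsilon\alpha^2$.
- By (11), the third is at most $M\sqrt\varepsilon\,\alpha^2$ whp, since both quadratic forms are close to $\operatorname{tr}\mathbf Q$.
- The fourth is $O_P(\alpha)$.

Let $t_N=mD(s)+M\sqrt\varepsilon\,\alpha^2$. Splitting according to whether the log-likelihood ratio exceeds $t_N$, the power at the random amplitude is at most

$$M\sqrt\varepsilon+o(1)+2\eta_Ne^{t_N}.$$

Since $D$ is concave and $s$ is bounded, $mD(s)/\alpha^2$ is bounded away from zero. As $\limsup R_N<1$, it follows that $\eta_Ne^{t_N}\to0$ for small $\varepsilon$. Thus $E\,\bar P_r(\varphi_N)\to0$.

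To return to the amplitude $\alpha$, condition on everything except $\boldsymbol\xi$. The Cauchy–Schwarz inequality for a Gaussian shift gives

$$\bar P_\alpha(\varphi_N)^2\le e^{2(r-\alpha)^2/\sigma^2}\,\bar P_r(\varphi_N).$$

Since $E(r-\alpha)^2\le s$, we have $(r-\alpha)^2\le2s$ with probability at least $1/2$. Hence $\bar P_\alpha(\varphi_N)\to0$. ∎

### 3.2. Proof that the bounds are attained

The noise is Gaussian until the last step.

**False alarm.** Under $H_0$, the vector $\mathbf e$ is uniform and independent of $(\boldsymbol\Lambda,\mathbf x)$, whatever the covariance matrix, and $\mathbf V^*\mathbf h$ is a function of $(\boldsymbol\Lambda,\mathbf x)$. The squared cosine between a fixed vector and a uniform direction in $\mathbb C^q$ has the $\mathrm{Beta}(1,q-1)$ law. Therefore $T_N\sim\mathrm{Exp}(1)$. The directions of the blocks of $\mathbf e$ are independent and uniform, so $W_N\sim\mathrm{Gamma}(k,1)$. This proves the first assertion of Theorem 3.

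**The statistic $T_N$ when $s=|\alpha|^2/m\to0$.** Write $O_\prec(x)$ for a quantity bounded whp by $N^\delta x$ for every $\delta>0$, simultaneously over all indices at most $d$. Note that $B_l\ge0$ and $\sum_lB_l=1$. Put

$$F_l=\tfrac1m\operatorname{tr}B_l(\boldsymbol\Lambda),\qquad\omega_l=\tfrac1m\boldsymbol\zeta^*B_l(\boldsymbol\Lambda)\boldsymbol\zeta,\qquad\gamma_l=\frac{F_l}{\omega_l+sF_l+d^{-2}},$$

$$\psi=\sum_l\gamma_lB_l,\qquad\hat{\mathcal S}=\sum_l\gamma_lF_l,\qquad v=\tfrac1m\|\psi(\boldsymbol\Lambda)\boldsymbol\zeta\|^2.$$

These quantities are independent of $\mathbf e$. For $f=B_l$ or $f=B_lB_{l'}$, equation (3) and Chebyshev's inequality give

$$\tfrac1m\boldsymbol\zeta^*f(\boldsymbol\Lambda)\boldsymbol\zeta\ge\tfrac{\sigma^2}m\operatorname{tr}f(\boldsymbol\Lambda)-O_\prec(m^{-1/2}).$$

The first choice yields $0\le\psi\le\sigma^{-2}$ whp. The second yields $v\ge\frac{\sigma^2}m\operatorname{tr}\psi(\boldsymbol\Lambda)^2-o_P(1)$. Also $\psi^2\le\sum_l\gamma_l^2B_l$ by Jensen's inequality. Hence

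$$\sigma^2\hat{\mathcal S}^2-o_P(1)\le v\le\hat{\mathcal S}. \tag{14}$$

For any real continuous $g$ on $[0,1]$, completing the square gives

$$\hat{\mathcal S}\ge\sum_l\big[2g(l/d)F_l-g(l/d)^2(\omega_l+sF_l+d^{-2})\big].$$

By Bernstein's approximation theorem and Proposition 1, the right side tends in probability to $2\int\tilde g\,dF-\int\tilde g^2d\omega$, where $\tilde g(x)=g(x/(1+x))$. The supremum of this expression over $g$ is $\int(dF/d\omega)^2d\omega$. Thus

$$\hat{\mathcal S}\ge\mathcal S-o_P(1). \tag{15}$$

Conditioning on $(\boldsymbol\Lambda,\boldsymbol\zeta)$, we have $\mathbf e^*B_l(\boldsymbol\Lambda)\mathbf e=F_l+O_\prec(m^{-1/2})$ and $\mathbf e^*B_l(\boldsymbol\Lambda)\boldsymbol\zeta=O_\prec(1)$. By (12), $\hat\gamma_l=\gamma_l+O_\prec(m^{-1/2})$, and so

$$\mathbf e_0^*\mathbf h=\bar\alpha\hat{\mathcal S}+\mathbf e^*\psi(\boldsymbol\Lambda)\boldsymbol\zeta+o_P(1+|\alpha|),\qquad\|\mathbf h\|^2/m=v+o_P(1). \tag{16}$$

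Given $(\boldsymbol\Lambda,\boldsymbol\zeta)$, the variable $\mathbf e^*\psi(\boldsymbol\Lambda)\boldsymbol\zeta/\sqrt v$ is asymptotically $\mathcal{CN}(0,1)$. By (14) and (15), $\hat{\mathcal S}^2/v\ge\mathcal S-o_P(1)$.

If $|\alpha|\to a$, the limiting power of the test $T_N>\log(1/\eta)+o(1)$ is therefore at least $\mathcal P_\eta(a^2\mathcal S)$. Theorem 2(i) gives equality, for this test and for $\varphi_N^\star(\eta)$.

If $|\alpha|\to\infty$, then $T_N\ge(1-o_P(1))|\alpha|^2\mathcal S$. Since $|\alpha|^2\mathcal S\ge mD(s)$, this proves Theorem 3(ii) when $s\to0$.

**The statistic $W_N$ when $s\to s_0>0$.** By passing to subsequences, this is the only case left in Theorem 3(ii). Let $\mathbf e_{(j)}$ and $\boldsymbol\zeta_{(j)}$ be the blocks of $\mathbf e$ and $\boldsymbol\zeta$ in group $j$. Since $m_j\ge\sqrt m$, the exponential tails of the Beta laws show that, whp and uniformly in $j$,

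$$\|\mathbf e_{(j)}\|^2=(1+o(1))\frac{m_j}m,\qquad|\mathbf e_{(j)}^*\boldsymbol\zeta_{(j)}|=o(1)\,\|\mathbf e_{(j)}\|\,\|\boldsymbol\zeta_{(j)}\|.$$

By (12),

$$J(\mathbf E_j\mathbf e_0,\mathbf E_j\mathbf u)=\log\Big(1+\frac{s\,m_j}{\|\boldsymbol\zeta_{(j)}\|^2}\Big)+o(1). \tag{17}$$

Let $I\subset\mathcal B$ be a compact interval of positive length. The groups contained in $I$ cover all but $O(\sqrt m)$ of its eigenvalues. The function $x\mapsto\log(1+s/x)$ is convex and decreasing. By Jensen's inequality and Proposition 1, these groups contribute to $W_N/m$ at least

$$F(I)\log\Big(1+s_0\frac{F(I)}{\omega(I)}\Big)-o_P(1)\ge F(I)\inf_I\log(1+s_0\gamma)-o_P(1).$$

If $c<1$, the first group is the kernel of $\mathbf K$ for large $N$. There $\boldsymbol\zeta=\sigma\boldsymbol\xi$, so this group contributes $(1-c)\log(1+s_0\theta)+o_P(1)$. All terms of $W_N$ are nonnegative. Summing over finite families of disjoint intervals and taking the supremum gives

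$$W_N/m\ge D(s_0)-o_P(1).$$

On the other hand, $P(\mathrm{Gamma}(k,1)>t)\le\delta^{-k}e^{-(1-\delta)t}$ for every $\delta\in(0,1)$. The threshold for $W_N$ is thus at most $(1+o(1))\log(1/\eta_N)+o(m)$. This completes the proof of Theorem 3. ∎

**Arbitrary textures.** The normalized data matrix equals $\mathbf Y_G\mathbf D$, where $\mathbf Y_G$ is Gaussian data with amplitude $\alpha/\sqrt{\tau_0}$ and $\mathbf D=\operatorname{diag}(\sqrt N/\|\mathbf B^*\mathbf z_i\|)$. Since $\operatorname{tr}\mathbf C_\perp=N+O(1)$, Gaussian concentration gives $\|\mathbf D-\mathbf I\|=O_\prec(N^{-1/2})$. Compute $\mathbf K,\mathbf u,\mathbf h,T_N$ from $\mathbf Y_G$. The vector $\tilde{\mathbf h}$ behind $\tilde T_N$ is computed from $\mathbf D\mathbf K\mathbf D$ and $\mathbf D\mathbf u$.

The matrix $B_l(\mathbf K)$ is $\binom dl$ times a product of $d$ contractions, each $1$-Lipschitz in $\mathbf K$. Its Lipschitz constant in operator norm is at most $d2^d=N^{o(1)}$. The denominators of the $\hat\gamma_l$ are at least $m/d^2$. Under $H_0$, it follows that $\|\tilde{\mathbf h}-\mathbf h\|=O_\prec(1)$.

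Under $H_0$ the coordinates of $\tilde{\mathbf h}-\mathbf h$ are also exchangeable. Therefore

$$P\big(|\mathbf e_0^*(\tilde{\mathbf h}-\mathbf h)|>N^{-1/4},\ \|\tilde{\mathbf h}-\mathbf h\|\le N^{1/8}\big)\le N^{3/4}/m\to0.$$

Together with (14)–(16), this gives $\tilde T_N-T_N\to0$ in probability under $H_0$. The same holds under $H_1$, because the likelihood ratio of $\mathbf Y_G$ has the bounded second moment $\exp(2|\alpha|^2/(\tau_0\sigma^2))$. This completes the proof of Theorem 2. ∎

## 4. COMPARISON WITH EXISTING DETECTORS

The comparisons below are analytical and hold under Assumption 1. No simulations are reported.

**The matched filter with known covariance.** For $w\in\mathbb C^+$, equality in $\Gamma(w)\le\theta$ holds exactly when $t/(t-w)$ is constant $\mu$-almost everywhere. Hence $\mathcal S=\theta$ if and only if $\mu$ is a point mass. Not knowing $\mathbf C_N$ is thus free of cost exactly when $\mathbf p$ is asymptotically an eigenvector.

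**Kelly's detector.** Let $c<1$. Kelly's likelihood ratio [5] is an increasing function of

$$\frac{\det\mathbf Y\mathbf Y^*}{\min_{\alpha'}\det(\mathbf Y-\alpha'\mathbf p\mathbf e_0^*)(\mathbf Y-\alpha'\mathbf p\mathbf e_0^*)^*}.$$

By the Schur complement formula, this ratio is $\exp J(\mathbf E_1\mathbf e_0,\mathbf E_1\mathbf u)$, where $\mathbf E_1$ projects on the kernel of $\mathbf K$. Kelly's statistic is therefore the first term of $W_N$. By (12) and (17), in Gaussian noise its SNR is $(1-c)\theta$ and its exponent is $(1-c)\log(1+s\theta)$. These are the contributions of the atom $F(\{0\})$ to (1). Since $\gamma>0$ on $\mathcal B$, the test $\varphi_N^\star$ improves strictly on both, while keeping a finite-sample false alarm guarantee.

**The robust shrinkage detector.** By [3], the detector of [1] is asymptotically equivalent to a diagonally loaded one. For a loading $\lambda\in(0,\infty]$, its SNR is

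$$\Big(1-c\int\frac{t^2\,\nu(dt)}{(t+\kappa)^2}\Big)\Gamma(-\kappa),\qquad\text{where }\kappa>0\text{ solves }\ \lambda=\kappa-c\kappa\int\frac{t\,\nu(dt)}{t+\kappa}.$$

Consider white noise and one jammer, with $c>1$, $\nu=\delta_1$ and $\mu=\frac12(\delta_1+\delta_{2c-1})$. A direct computation gives

$$\frac1{\Gamma(w)}=\frac{2c-1}c+\frac{(c-1)^2}c\,\frac{|w|^2}{|c-w|^2}.$$

Taking imaginary parts in (4) shows that $|w(x)-1|=\sqrt c$ on $\mathcal B$. As $c\to\infty$, it follows that $\mathcal S\to1/3$, while $\theta\to1/2$. Every positive loading has $\kappa\ge c-1$, so its SNR is at most $(4+o(1))/c$. This limitation of positive loading is akin to the negative ridge effect in regression [21].

The best choice of $\rho$ can therefore lose an unbounded factor. In the same example $\tilde T_N$, which is equally insensitive to the textures, retains in the limit two thirds of the SNR available with known covariance.

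## 5. REFERENCES

[1] A. Kammoun, R. Couillet, and F. Pascal, "Second order statistics of bilinear forms of robust scatter estimators," in *Proc. IEEE ICASSP*, 2015.

[2] R. Couillet, A. Kammoun, and F. Pascal, "Second order statistics of robust estimators of scatter. Application to GLRT detection for elliptical signals," *J. Multivariate Anal.*, vol. 143, 2016.

[3] A. Kammoun, R. Couillet, F. Pascal, and M.-S. Alouini, "Optimal design of the adaptive normalized matched filter detector," arXiv:1501.06027, 2015.

[4] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[5] E. J. Kelly, "An adaptive detection algorithm," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 22, 1986.

[6] S. Bose and A. O. Steinhardt, "A maximal invariant framework for adaptive detection with structured and unstructured covariance matrices," *IEEE Trans. Signal Process.*, vol. 43, 1995.

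[7] S. Kraut, L. L. Scharf, and R. W. Butler, "The adaptive coherence estimator: a uniformly most-powerful-invariant adaptive detection statistic," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[8] B. D. Robinson, R. Malinas, and A. O. Hero, "High-dimensional covariance shrinkage for signal detection," arXiv:2103.11830, 2021.

[9] R. Lecoiu, D. Mukherjee, and P. Sur, "Self-distillation is optimal among spectral shrinkage estimators," arXiv:2605.17778, 2026.

[10] T. Lu, G. J. Goodhill, and H. Hu, "Optimal spectral shrinkage via Krylov approximation," arXiv:2611.02122, 2026.

[11] T. Stark, G. Köstenberger, and N. Dörnemann, "Beyond weak convergence of signed spectral measures: Eigenvector overlaps and high-dimensional prediction risk," arXiv:2611.14836, 2026.

[12] L. H. Dicker, "Ridge regression and asymptotic minimax estimation over spheres of growing dimension," *Bernoulli*, vol. 22, 2016.

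[13] L. J. Griffiths and C. W. Jim, "An alternative approach to linearly constrained adaptive beamforming," *IEEE Trans. Antennas Propag.*, vol. 30, 1982.

[14] J. Läuter, "Exact t and F tests for analyzing studies with multiple endpoints," *Biometrics*, vol. 52, 1996.

[15] P. Bourgade and H.-T. Yau, "The eigenvector moment flow and local quantum unique ergodicity," *Comm. Math. Phys.*, vol. 350, 2017.

[16] G. Cipolloni, L. Erdős, and D. Schröder, "Eigenstate thermalization hypothesis for Wigner matrices," *Comm. Math. Phys.*, vol. 388, 2021.

[17] J. W. Silverstein, "Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices," *J. Multivariate Anal.*, vol. 55, 1995.

[18] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[19] F. Rubio and X. Mestre, "Spectral convergence for a general class of random matrices," *Statist. Probab. Lett.*, vol. 81, 2011.

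[20] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[21] D. Kobak, J. Lomond, and B. Sanchez, "The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization," *J. Mach. Learn. Res.*, vol. 21, 2020.
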